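# The exact order of the coverage error of confidence bands for a distribution function with merged data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Saegusa (2020) constructed a simulation-based confidence band for a distribution function from data merged across overlapping sources with unidentified duplicates, and showed that its coverage converges to the nominal level. We determine the exact order of the error. Fix a design in which a given fraction of each source, up to rounding, is sampled without replacement, and fix $a\in(0,1/2)$. Over all distributions with no atom heavier than $1-a$ and all levels in $[a,1-a]$, the largest coverage error is of order exactly $N^{-1/2}$, where $N$ is the first-stage sample size. There is no logarithmic factor and no continuity assumption. The lower bound holds for every such design.

**Key words:** confidence band, coverage error, data integration, Gaussian process, strong approximation.

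## 1. Introduction

We study confidence bands for the distribution function $F$ of a variable $X$ that is observed only in samples from overlapping data sources. The setting is that of Saegusa (2019, 2020).

- A first-stage sample consists of $N$ independent copies of $(X,V)$. The variable $V$ determines to which of the sources $\mathscr V^{(1)},\dots,\mathscr V^{(J)}$ a unit belongs. Every unit belongs to at least one.
- From the $N^{(j)}$ units in source $j$, a simple random sample of size $n^{(j)}$ is drawn without replacement. These draws are independent across sources, given the first stage.
- The value of $X$ and the source memberships are recorded for selected units. Records from different sources cannot be linked.

Saegusa (2020) centers a band at an estimator of the type of Hartley (1962). Its width is found by simulating a Gaussian process with estimated covariance. His main result, Theorem 3.2, says that the coverage tends to $1-\alpha$ for each fixed population, provided the limiting supremum has a continuous distribution. It gives no rate and no uniformity over populations.

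We prove that the coverage error of this band is $O(N^{-1/2})$, uniformly over distributions whose largest atom is bounded away from one and over levels bounded away from zero and one. The design is fixed, and $n^{(j)}$ is a fixed fraction of $N^{(j)}$ up to rounding. We also prove that no such design admits a smaller uniform order.

Related bands were given by Bickel and Krieger (1989) for finite populations, by Saegusa (2021) for stratified samples, and by Saegusa and Nandori (2024) for survival curves. Their guarantees are asymptotic. Tian, Yang and Ding (2025) obtain Berry–Esseen bounds under stratified sampling for linear statistics, which do not cover suprema.

More is known for independent observations. Nagaev (1970) and Sakhanenko (1974) proved the rate $N^{-1/2}$ for the probability that a random walk stays between two fixed Lipschitz boundaries. Chernozhukov, Chetverikov and Kato (2016) treat multiplier approximations for general empirical processes, at slower rates. Lopes and Masini (2026) and Chernozhukov et al. (2026) obtain rates near $N^{-1/2}$ over rectangles without restrictions on the covariance, in general with logarithmic factors. The coupling of Komlós, Major and Tusnády (1975) has uniform error of order $N^{-1/2}\log N$, so its direct use also loses a logarithm. In our problem the observations are dependent, the range of $F$ may have gaps at every scale, and the critical value is estimated from the same data.

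Our proof expands the error of the Komlós–Major–Tusnády construction at the maximizer of the Gaussian process. The terms that accumulate across scales either cancel by symmetry or oscillate. Cancellation by symmetry is familiar from Edgeworth expansions for symmetric intervals (Hall, 1988), and local forms of the coupling go back to Mason and van Zwet (1987). A small block of observations is then used for smoothing, in the spirit of Lopes (2022).

Section 2 introduces the estimator and bounds the error of its Gaussian approximation. Section 3 contains the main results. Section 4 treats sub-distribution functions. The proofs are in the appendix.

## 2. Estimator and its asymptotic properties

The *pattern* of a unit is the set $S$ of sources containing it. Let $\nu_S$ be the probability of pattern $S$, and let $F_S$ be the distribution function of $X$ given $S$. Put $\nu^{(j)}=\sum_{S\ni j}\nu_S$, which we assume positive. Choose weights $\rho_S^{(j)}\ge0$, $j\in S$, that sum to one for each $S$.

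**Condition 2.1.** *For each $j$ there is $p^{(j)}\in(0,1]$ such that $n^{(j)}$ is a function of $N^{(j)}$ with $|n^{(j)}-p^{(j)}N^{(j)}|<1$.*

This is stronger than the convergence $n^{(j)}/N^{(j)}\to p^{(j)}$ assumed by Saegusa (2020). We call $(J,\nu_S,p^{(j)},\rho_S^{(j)})$ the *design*. It is fixed throughout, whereas the $F_S$ are arbitrary and may depend on $N$.

Let $R_i^{(j)}$ indicate that unit $i$, with pattern $S_i$, is selected from source $j$, and let $\pi^{(j)}=n^{(j)}/N^{(j)}$. The estimator is
$$\mathbb F_N(x)=\frac1N\sum_{i=1}^N\sum_{j\in S_i}\frac{R_i^{(j)}\rho_{S_i}^{(j)}}{\pi^{(j)}}I\{X_i\le x\}.$$
By Theorem 2.2 of Saegusa (2020), for a fixed population $\sqrt N(\mathbb F_N-F)$ converges weakly to the centered Gaussian process $\mathbb G$ with covariance
$$k=k^{(0)}+\sum_{j=1}^J\nu^{(j)}\frac{1-p^{(j)}}{p^{(j)}}k^{(j)}.\tag{1}$$
Here $k^{(0)}(x,y)=F(x\wedge y)-F(x)F(y)$, and $k^{(j)}(x,y)$ is the covariance of $\rho_S^{(j)}I\{X\le x\}$ and $\rho_S^{(j)}I\{X\le y\}$ given $j\in S$. We write $\|\cdot\|$ for the supremum norm.

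**Theorem 2.1.** *Assume Condition 2.1 and let $0<x_0<x_1<\infty$. There is a constant $C$, depending only on the design, $x_0$ and $x_1$, such that for all $N$ and all $(F_S)$,*
$$\sup_{x_0\le x\le x_1}\left|P(\sqrt N\|\mathbb F_N-F\|\le x)-P(\|\mathbb G\|\le x)\right|\le CN^{-1/2}.$$

## 3. Confidence band

Saegusa's estimator $\hat k_N$ of (1) replaces $F$ by $\mathbb F_N$ in $k^{(0)}$, $\nu^{(j)}$ by $N^{(j)}/N$, and $p^{(j)}$ by $\pi^{(j)}$. It replaces $k^{(j)}$ by the empirical covariance, with divisor $n^{(j)}$, in the sample from source $j$.

Given the data, let $\hat{\mathbb G}_N$ be centered Gaussian with covariance $\hat k_N$, and let $\hat q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|\hat{\mathbb G}_N\|$. If $\hat k_N$ is undefined or not positive semidefinite, set $\hat q_{1-\alpha}=0$. The band is $\mathbb F_N\pm\hat q_{1-\alpha}/\sqrt N$, and its coverage error is
$$e_N(\alpha)=P\left(|\mathbb F_N(x)-F(x)|\le\hat q_{1-\alpha}/\sqrt N\ \text{ for all }x\right)-(1-\alpha).$$
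For $a\in(0,1/2)$, let $\mathscr P_a$ consist of all $(F_S)$ for which $F$ has no atom heavier than $1-a$.

**Theorem 3.1.** *Assume Condition 2.1. There is a constant $C$, depending only on the design and $a$, such that for all $N$,*
$$\sup_{\mathscr P_a}\ \sup_{a\le\alpha\le1-a}|e_N(\alpha)|\le CN^{-1/2}.$$

Some restriction on atoms is needed. In the i.i.d. case a point mass is covered with probability one.

**Theorem 3.2.** *For every design satisfying Condition 2.1 and every $a\in(0,1/2)$,*
$$\liminf_{N\to\infty}\ \sqrt N\,\sup_{\mathscr P_a}\ \sup_{a\le\alpha\le1-a}|e_N(\alpha)|>0.$$

The lower bound concerns the worst level in the interval. Its proof uses distributions on three points.

In practice the quantile is simulated. The next result shows that of the order of $\sqrt N$ draws retain the rate.

**Corollary 3.3.** *Replace $\hat q_{1-\alpha}$ by the $\lceil(1-\alpha)B\rceil$-th smallest of $B$ conditionally independent copies of $\|\hat{\mathbb G}_N\|$. Then Theorem 3.1 holds with the bound $C(N^{-1/2}+B^{-1})$.*

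The constants are not explicit. The proof uses the symmetry of the band, and we make no claim for one-sided bands.

## 4. Extension to sub-distribution functions

Let $U$ be a discrete variable observed together with $X$, and put $F(x,u)=P(X\le x,U=u)$. Following Section 4 of Saegusa (2020), construct a band for $F(\cdot,u)$ by using $I\{X\le x,U=u\}$ in place of $I\{X\le x\}$ throughout.

**Theorem 4.1.** *Assume Condition 2.1, $\alpha\in[a,1-a]$, and $F(x,u)\in[a,1-a]$ for some $x$. The coverage error of this band is at most $CN^{-1/2}$ in absolute value, where $C$ depends only on the design and $a$.*

The theorem does not cover the band obtained by dividing by an estimate of $P(U=u)$.

## APPENDIX

We may take $N$ large. Put
$$\varepsilon=N^{-1/2},\qquad \ell=(\log N)^8,\qquad K=\ell^8,\qquad\delta=1/100.$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $N$, $(F_S)$ or $\alpha$. A quantity is *negligible* if it is $O(N^{-m})$ for every $m$, and "w.h.p." means outside an event of negligible probability. We discard such events from expectations of variables whose second moments grow at most polynomially in $N$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

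We use two standard facts. The maximizer of a continuous Gaussian process with nondegenerate increments on a compact set is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). The distribution function of a seminorm of a Gaussian process is log-concave (Borell, 1974).

### A.1. Representation of the data

The *type* of a unit is $c=(S,S')$, where $S'\subset S$ lists the sources from which it was selected. Put
$$p_c=\nu_S\prod_{j\in S'}p^{(j)}\prod_{j\in S\setminus S'}(1-p^{(j)}),\qquad w_c=\sum_{j\in S'}\rho_S^{(j)}/p^{(j)}.$$
Only types with $p_c>0$ occur. Let $N_c$ be the number of units of type $c$.

**Lemma A.1.** *There are a standard normal vector $\gamma$ of fixed dimension, fixed linear functions $\Gamma_c$ of $\gamma$, and functions $n_c$ such that $n_c(\gamma)=Np_c+\sqrt N\Gamma_c+O(1)$ for $|\gamma|\le\log N$. The vectors $(N_c)$ and $(n_c(\gamma))$ can be coupled to agree with probability $1-O(\varepsilon)$.*

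*Proof.* Generate the pattern counts by successive binomial draws. Then, source by source, split the existing groups into selected and unselected units by successive hypergeometric draws.

Suppose the earlier draws are within $\sqrt Nz$ of their nominal values, with $z\lesssim\log N$. By Condition 2.1 and Taylor's formula, the conditional mean of a nondeterministic draw is an affine function of the earlier draws, up to $O(1+z^2)$. Its conditional variance is $Nv+O(\sqrt N(1+z))$ for a constant $v>0$.

Each draw is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Such a sum is within $O(1/\text{standard deviation})$ in total variation of the rounded normal variable with the same mean and variance (Chen, Goldstein and Shao, 2011, Theorem 7.1). So the draw is within $O(\varepsilon(1+z^2))$ of a rounded normal variable with the affine mean and variance $Nv$.

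Couple the draws successively to this rounded Gaussian recursion. The failure probability is $O(\varepsilon)$, and removing the rounding changes the solution by $O(1)$. ∎

We henceforth take $N_c=n_c(\gamma)$. On $|\gamma|>\log N$, statistics may be defined arbitrarily.

Use the time scale $t=F(x)$, and let $T$ be the closure of the range of $F$. Define $u_c(F(x))=F_S(x)$, and extend $u_c$ to $[0,1]$ by continuity and linear interpolation. Then $u_c$ is nondecreasing and Lipschitz, and $\sum_cw_cp_cu_c(t)=t$.

Given the types, the observations are generated by independent uniform variables $U_{ci}$. Put $\hat u_c(t)=N_c^{-1}\#\{i\le N_c:U_{ci}\le u_c(t)\}$. With independent Brownian bridges $\mathbb B_c$, define
$$Z=\sum_cw_c\{\varepsilon N_c(\hat u_c-u_c)+\Gamma_cu_c\},\qquad G=\sum_cw_c\{\sqrt{p_c}\,\mathbb B_c(u_c)+\Gamma_cu_c\}.$$
For processes on this time scale, $\|\cdot\|$ is the supremum over $T$. Since $\pi^{(j)}=p^{(j)}+O(1/N)$, we have $\sqrt N\|\mathbb F_N-F\|=\|Z\|+O(\varepsilon)$.

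The process $G\circ F$ has the law of $\mathbb G$. Applying (1) to the population with $F_S=u_c$ shows that $G$ is the sum of a Brownian bridge on $[0,1]$ and an independent process. Write $\sigma^2(t)=\operatorname{Var}G(t)$. The value $\sigma(1)$ depends only on the design.

Since $\operatorname{Var}(G(s)-G(t))\lesssim|s-t|$, the Cameron–Martin norm of $G$ satisfies
$$\frac{|g(s)-g(t)|}{|s-t|^{1/2}}\lesssim\|g\|_H\lesssim\|\dot g\|_2\tag{2}$$
for Lipschitz $g$ with $g(0)=g(1)=0$, where a dot denotes a derivative. If $\sigma(1)>0$, the condition $g(1)=0$ can be dropped: subtract $g(1)\operatorname{Cov}(G(\cdot),G(1))/\sigma^2(1)$.

**The simulated process.** Let $m=\mathbb F_N(\infty)=1+O(\varepsilon(1+|\gamma|))$ and $\bar F=\mathbb F_N/m$. Let $\bar k$ be $\hat k_N$ with $\bar F$ in place of $\mathbb F_N$ in its first term, and call that term $\bar k^{(0)}$.

Each term of $\bar k$ is a multiple of a covariance under a mixture of the empirical laws of the types. Splitting it into within-type and between-type parts shows that $\bar k$ is the covariance of
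$$\bar G=\sum_c\{\hat\beta_c\tilde{\mathbb B}_c(\hat u_c)+(\hat A\gamma')_c\hat u_c\}.$$
Here the $\tilde{\mathbb B}_c$ are independent bridges and $\gamma'$ is an independent standard normal vector. The coefficients $\hat\beta,\hat A$ are fixed smooth functions of $(N_c/N)$, and types with $w_c=0$ do not contribute. Evaluating the coefficients at $(p_c)$ gives a process
$$G'=\sum_c\{\beta_c\mathbb B'_c(u_c)+(A\gamma')_cu_c\}$$
with the law of $G$. Primes will mark objects attached to $G'$, and $E'$ is expectation given the data.

If $\sigma(1)=0$, then for each $j$ either $p^{(j)}=1$ or $\rho^{(j)}_S$ is constant on source $j$. In that case $m=1$ and $\hat k_N=\bar k$.

If $\sigma(1)>0$, then $\bar k(\cdot,1)/\bar k(1,1)-\bar F$ is a Lipschitz function of $\bar F$ that vanishes at both ends. As in (2), $\bar F$ has bounded Cameron–Martin norm for $\bar k$. Thus $\bar F\otimes\bar F\lesssim\bar k$ in the positive semidefinite order. Since
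$$\hat k_N-\bar k=(m-1)(\bar k^{(0)}-m\bar F\otimes\bar F),$$
$\hat k_N$ lies between $(1\pm C|m-1|)\bar k$ in that order. By the inequality of Anderson (1955), the $(1-\alpha)$-quantile $\bar q$ of $\|\bar G\|$ satisfies
$$\hat q_{1-\alpha}=\bar q+O(\varepsilon(1+|\gamma|)).$$

Let $M=\|G\|$, with distribution function $\Psi$ and $(1-\alpha)$-quantile $q$. On $\mathscr P_a$, the set $T$ meets $[a/2,1-a/2]$, so $q\asymp1$. This is our only use of the restriction on atoms. Theorems 2.1 and 3.1 therefore follow from the next statement, applied with a large positive and a large negative $b$.

**Proposition A.2.** *Fix $b\in\mathbb R$, and put $D=\|Z\|-\bar q+b\varepsilon(1+|\gamma|)$. If $T$ meets $[a/2,1-a/2]$ and $\alpha\in[a,1-a]$, then*
$$P(D\le0)=\Psi(q)+O(\varepsilon).$$
*For arbitrary $T$, the same holds when $\bar q$ and $q$ are both replaced by a constant in a fixed compact subset of $(0,\infty)$.*

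From now on, $x_0,x_1>0$ are constants with $2x_0\le q\le x_1/2$.

### A.2. The Gaussian process near its maximizer

Fix a large constant $C_0$. A *field of scale $r$* is a family of standard normal variables $\xi(t)$, $t\in[0,1]$, jointly Gaussian with $G$, with two properties:

- $|\operatorname{Cov}(\xi(t),G(s))|\le C_0\sqrt r$ for all $s,t$;
- for $y\ge1$, at most $C_0y$ distinct variables occur as $t$ ranges over an interval of length $yr$.

**Lemma A.3.** *Let $t_0$ maximize $G$ over a nonempty compact set $T_0\subset(0,1]$. Put $\mathscr N(\eta)=\{t\in T_0:G(t)\ge G(t_0)-\eta\}$, and measure diameters on the circle $\mathbb R/\mathbb Z$. Uniformly in $T_0$ and in fields of any scale,*
$$P(|\xi(t_0)|\ge l)\lesssim e^{-l^2/20},\qquad P(\operatorname{diam}\mathscr N(\eta)>d)\lesssim(\eta/\sqrt d)^{4/5}.$$

*Proof.* Fix $r_0>0$. Let $\bar p(l)$ be the supremum of $P(|\xi(t_0)|\ge l)$ over fields of scale at least $r_0$. We first show that, for $d\ge r_0$ and $\lambda\ge1$,
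$$P(\operatorname{diam}\mathscr N(\eta)>d)\le C\lambda\eta/\sqrt d+\bar p(\lambda).\tag{3}$$

We may assume $d<1/2$. Divide the circle into $\lceil8/d\rceil$ equal arcs $I$. Let $g_I$ equal one on $I$, vanish off the tripled arc $3I$, and be linear in between. By (2), $h_I=g_I-g_I(0)$ has $\|h_I\|_H\asymp d^{-1/2}$. The standard normal variables $\xi_I$ with $\operatorname{Cov}(\xi_I,G)=h_I/\|h_I\|_H$ form a field of scale $d$.

Let $A_{I,i}$ be the event that $t_0\in I$ and
$$G(t_0)-\sup_{T_0\setminus3I}G\in[i\eta,(i+1)\eta].$$
If the diameter exceeds $d$, some $A_{I,0}$ occurs. Adding $i\eta h_I$ to $G$ maps $A_{I,0}$ into $A_{I,i}$. The Cameron–Martin formula gives
$$P(A_{I,i})\ge e^{-3/2}P(A_{I,0},|\xi_I|\le\lambda)\qquad\text{for }0\le i\le(\lambda\eta\|h_I\|_H)^{-1}.$$
Each outcome belongs to at most two of the $A_{I,i}$. Summing over $I$ and $i$ proves (3).

Now take a field of scale $r\ge r_0$, an integer $l\ge1$, and $y\ge1$. Put $\eta=2C_0(l+2)\sqrt r$. Let $\zeta$ be one of the variables of the field, and let $T_\zeta=\{t:\xi(t)=\zeta\}$. Replace the component of $G$ along $\zeta$ by an independent copy $\zeta^\circ$. This gives a process $G^\circ$ with the law of $G$, independent of $\zeta$.

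Suppose that $t_0\in T_\zeta$, $l\le|\zeta|<l+1$, $|\zeta^\circ|\le1$ and $\operatorname{diam}\mathscr N(2\eta)\le yr$. Then $|G-G^\circ|\le\eta/2$. Hence the set $\mathscr N^\circ(\eta)$ belonging to $G^\circ$ meets $T_\zeta$ and has diameter at most $yr$. This last event is independent of $\zeta$, and it holds for at most $Cy$ choices of $\zeta$. Summing over $\zeta$ and using (3),
$$P(l\le|\xi(t_0)|<l+1)\le Cye^{-l^2/2}+C\lambda ly^{-1/2}+\bar p(\lambda).$$
The choices $y=e^{l^2/4}$ and $\lambda=e^{l^2/16}$ yield
$$\bar p(l)\le Ce^{-l^2/20}+\sum_{i\ge\lfloor l\rfloor}\bar p(e^{i^2/16}).$$

The number $C_1=\sup_le^{l^2/20}\bar p(l)$ is finite by a union bound. For $l$ above an absolute constant, the last sum is at most $\frac12C_1e^{-l^2/20}$. So $C_1$ is bounded independently of $r_0$. The second assertion follows from (3) with $\lambda=(\sqrt d/\eta)^{1/5}$. ∎

For a dyadic interval $I\subset[0,1]$, let $\Lambda_I$ be the tent function of height one on $I$. Expand
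$$\mathbb B_c=\tfrac12\sum_I\sqrt{|I|}\,\xi_{c,I}\Lambda_I,$$
where the $\xi_{c,I}$ are independent standard normal variables. Define
$$\omega_{c,I}(t)=N|I|+N\operatorname{dist}(I,u_c(t))+\frac1{N|I|},$$
$$L(t)=1+|\gamma|+\sum_c\sup|\mathbb B_c|+\sup_{c,I}\frac{|\xi_{c,I}|}{\omega_{c,I}(t)^\delta}.$$

When $M>0$, let $t_*$ maximize $|G|$ over $T$, and let $\theta$ be the sign of $G(t_*)$. Let $R\ge1$ be the least number such that
$$M-\theta G(t)\ge\varepsilon(N|t-t_*|)^{1/4}\qquad\text{whenever }t\in T,\ N|t-t_*|>R.$$
Call the maximum *isolated* if $R\le\sqrt N$ and $\max_T(-\theta G)<M-N^{-2/5}$. In that case every function $f$ with $\|f-G\|<N^{-2/5}/2$ satisfies
$$\|f\|=\sup\{\theta f(t):t\in T,\ |t-t_*|\le\varepsilon\}.\tag{4}$$

**Lemma A.4.** *Let $x\in[x_0,x_1]$, $0<h\le x_0/4$ and $t\in[0,1]$. For each fixed $m\ge0$,*
$$E\left[L(t_*)^m+L(t)^m+\sigma(t_*)^{-m}+R^{1/7};\ |M-x|\le h\right]\lesssim h.\tag{5}$$
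*If $h\le N^{-2/5}$, then*
$$P(|M-x|\le h,\ \text{not isolated})\lesssim hN^{-1/14}.\tag{6}$$
*On $[x_0,x_1]$, $\Psi$ differs negligibly from a function $\Psi_1$ whose derivative has size and Lipschitz constant $O(\log^2N)$. The same statements hold for $G'$.*

*Proof.* By symmetry we consider only $\theta=1$. For $j\ge1$, put $g_j(t)=\min(1,2^jt)$ if $\sigma(1)>0$, and $g_j(t)=\min(1,2^jt,2^j(1-t))$ otherwise. Let $T_j=T\cap\{g_j=1\}$. By (2), $H_j=\|g_j\|_H\asymp2^{j/2}$, and $\sigma\ge1/H_j$ on $T_j$.

Let $j_*$ be the least $j$ such that $|G|\le x_0/2$ on $\{g_j<1\}$. Put $\Xi_1=1$ and, for $j\ge2$,
$$\Xi_j=1+2^{j/2}\sup\{|G(t)|:g_{j-1}(t)<1\}.$$
The variables $\Xi_j$ have uniformly bounded moments of every order, and $\Xi_j\gtrsim2^{j/2}$ on $\{j_*=j\}$.

Let $t_j$ and $R_j$ be the analogues of $t_*$ and $R$ for the maximum of $G$ over $T_j$. They equal $t_*$ and $R$ on the event $\{j_*=j,\ \theta=1,\ |M-x|\le h\}$.

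We first bound their moments without restricting $M$. Fix a type, a dyadic level and an offset. The coefficient $\xi_{c,I}$ of the interval at that offset, taken cyclically, from the interval containing $u_c(t)$ is a field of scale $|I|$. There are $O(z^3)$ levels and offsets with $\omega\le z$. By Lemma A.3, $L(t_j)$ has bounded moments of every order, as does $L(t)$.

On $T_j$, ordinary distance is at most $2^j$ times circular distance. Summing the second bound of Lemma A.3 over dyadic ranges of $N|t-t_j|$ gives $P(R_j>z)\lesssim2^jz^{-1/5}$. Hence $ER_j^{1/6}\lesssim2^j$.

Now write $G=G^\perp+yg_j/H_j$, where $y$ is a standard normal linear functional of $(\gamma,\xi)$. Condition on the components of $(\gamma,\xi)$ orthogonal to $y$. These determine $t_j$ and $R_j$. The variables $L(t_j)$, $L(t)$ and $\Xi_j$ are Lipschitz in $y$ with bounded constants. The requirement $|\max_{T_j}G-x|\le h$ confines $y$ to an interval of length $2hH_j$.

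Insert the factor $(2^{-j/2}\Xi_j)^{m'}$, integrate over $y$, and apply Hölder's inequality. The contribution of $\{j_*=j\}$ to (5) is $O(h2^{(C-m'/2)j})$, where $C$ does not depend on $m'$. Taking $m'$ large proves (5).

The event $R>\sqrt N$ contributes $O(hN^{-1/14})$ to (6), by (5). If the other requirement for isolation fails, the oscillation of $G$ over $T_j$ is within $3N^{-2/5}$ of $2x$. This oscillation does not involve $y$. Its distribution function is log-concave, and is bounded below at $x_0$ because $P(\sup_{[0,1]}|G|\le x_0/2)\gtrsim1$. Its density on $[3x_0/2,\infty)$ is therefore bounded. The preceding argument, with the Cauchy–Schwarz inequality, bounds this contribution by $O(hN^{-1/5})$. This proves (6).

Finally choose $2^j\asymp\log^2N$, so that $j_*\le j$ w.h.p. Let $\Psi_1(x)=P(|G|\le x\text{ on }T_j)$. If $T_j$ is empty, $\Psi_1=1$. Otherwise, with $m^\pm=\max_{T_j}(\pm G^\perp)$,
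$$\dot\Psi_1(x)=H_jE\left[\varphi(H_j(x-m^+))+\varphi(H_j(x-m^-));\ m^++m^-<2x\right].$$
Here $m^++m^-$ is the oscillation just considered, so the last assertion follows. ∎

### A.3. Expansion of the coupling error

**Lemma A.5.** *Let the counts be any functions of $\gamma$ with $|N_c-Np_c|\lesssim\sqrt N(1+|\gamma|)$. The data can be coupled with $G$, and $\bar G$ with a process $G'$ independent of the data and of $G$, as follows. On $|\gamma|\le\log N$, the error $\mathscr E=(Z-G)/\varepsilon$ satisfies, for all $s,t$,*
$$|\mathscr E(s)-\mathscr E(t)|\lesssim L(t)^7(1+N|s-t|)^{1/20},\tag{7}$$
$$\mathscr E(t)=Q(t)+\sum_c\sum_{|I|\ge1/N}w_c\,\dot r_{c,I}(\xi_{c,I})\Lambda_I(u_c(t))+O(L(t)^7).\tag{8}$$
*Here $Q(t)$ is a quadratic form in $\xi$ with nonrandom coefficients. The function $r_{c,I}$ depends only on $\gamma$ and the coefficients of strict ancestors of $I$. It satisfies $|r_{c,I}|\lesssim(N|I|)^{-1/2}$ and $|\dot r_{c,I}|\lesssim1$.*

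*The error $\mathscr E'=(\bar G-G')/\varepsilon$ satisfies (7) with $L+L'$ in place of $L$, and*
$$\mathscr E'(t)=Q'(t)+O((L(t)+L'(t))^7),$$
*where $Q'(t)$ is bilinear in $(\xi,\xi')$ with nonrandom coefficients.*

*Proof.* Fix $t$ and a type, and drop the index $c$. Write $n=N_c$ and $n_I=n|I|$. Let $N_I$ count the uniform variables in $I$, and let $\mathbb B(I)$ be the increment of $\mathbb B$ over $I$.

*The data.* Split each $I$ with $|I|\ge1/N$ into halves $I^-,I^+$. Let $N_{I^-}$ be the $\operatorname{Bin}(N_I,1/2)$ quantile transform of $\xi_I$. In the terminal intervals, place the points uniformly. Put
$$Y_I=N_{I^-}-N_I/2=\tfrac12\sqrt{N_I}\,\xi_I+e_I,\qquad v_I=\sqrt{N_I}-\sqrt{n_I},\qquad A_I=L(t)\omega_I(t)^\delta.$$
Tusnády's inequalities (Bretagnolle and Massart, 1989) state that
$$|Y_I|\le1+\tfrac12\sqrt{N_I}|\xi_I|,\qquad|e_I|\le1+\xi_I^2/8.$$

The $i$-th ancestor of $I$ has $A\lesssim2^{i\delta}A_I$. The recursion $|v_{I^\pm}|\le|v_I|/\sqrt2+C(1+|\xi_I|)$ therefore gives $|v_I|\lesssim A_I$. Likewise $|\mathbb B(I)|\lesssim A_I\sqrt{|I|}$. Set
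$$d_I=Y_I-\tfrac12\sqrt{n_I}\,\xi_I=\tfrac12v_I\xi_I+e_I=O(A_I^2).$$
The quantity $N_I-n_I-\sqrt n\,\mathbb B(I)$ is halved at each split and changed by $\pm d_I$, so it is $O(A_I^2)$. Hence
$$v_I=\frac{N_I-n_I-v_I^2}{2\sqrt{n_I}}=\frac{\mathbb B(I)}{2\sqrt{|I|}}+O(A_I^2/\sqrt{n_I}).\tag{9}$$
A terminal interval contains $O(A_I^2)$ points, and $\sqrt n\,\mathbb B$ oscillates by $O(A_I)$ on it. If $I_s$ is the terminal interval containing $u(s)$, then
$$n(\hat u(s)-u(s))-\sqrt n\,\mathbb B(u(s))=\sum_{|I|\ge1/N}d_I\Lambda_I(u(s))+O(A_{I_s}^2).\tag{10}$$

We next treat $e_I$; compare Carter and Pollard (2004). Let $N_I=m$ be large. By Stirling's formula, within $m^{9/16}$ of $m/2$ the binomial probability of an integer equals the $N(m/2,m/4)$ probability of the surrounding unit interval, times $1+O(m^{-3/4})$. Thus, for $|z|\le2m^{1/20}$, the quantile transform jumps where $m/2+\sqrt mz/2$ is within $O(m^{-1/4})$ of a half-integer.

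Between consecutive jumps, $e_I$ is linear in $z$ with average $O(m^{-1/4})$. Subtract these averages on the cells meeting $|z|\le m^{1/20}$, and integrate over those cells. This gives a function $r_I$ with $|r_I|\lesssim m^{-1/2}$, $|\dot r_I|\lesssim1$, and $e_I=\dot r_I+O(m^{-1/4})$ for $|z|\le m^{1/20}$.

Set $r_I=0$ if $m$ is below a large constant or $m\notin[n_I/2,2n_I]$. In these cases, and when $|\xi_I|>m^{1/20}$, we have $A_I\gtrsim n_I^{1/20}$. Thus in all cases
$$d_I=\frac{\xi_I\mathbb B(I)}{4\sqrt{|I|}}+\dot r_I(\xi_I)+O(A_I^7n_I^{-1/4}).$$
For intervals containing $u(t)$ we have $A_I\lesssim L(t)n_I^\delta$, so the remainders sum to $O(L(t)^7)$. Also $\varepsilon\sqrt n=\sqrt{p_c}+O(\varepsilon L(t))$. Together with (10), this proves (8).

For (7), we need only $|d_I|\lesssim A_I^4$. There are $O(\log(2+N|s-t|))$ levels with $1/N\le|I|\le|s-t|$. Each contributes $O(L(t)^4(1+N|s-t|)^{4\delta})$. A coarser level contributes $O(L(t)^4(N|I|)^{4\delta}|s-t|/|I|)$. Summing gives (7).

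*The simulated process.* Now let $A_I=(L(t)+L'(t))\omega_I(t)^\delta$. Let $W$ be $\sqrt n\,\tilde{\mathbb B}$ composed with the empirical distribution function of the uniform variables. Generate its increments by
$$W(I^-)=\frac{N_{I^-}}{N_I}W(I)+\sqrt{\frac{N_{I^-}N_{I^+}}{N_I}}\;\xi'_I,$$
with $0/0=0$. Within each terminal interval, use the rescaled bridge of $\mathbb B'$ on that interval. This gives the correct conditional law.

For nonempty $I$, the passage from $W(I)/N_I$ to the same ratio for a nonempty half $I^\pm$ adds at most $|\xi_I'|/\sqrt{N_{I^\pm}}$ in absolute value. Also $N_I^{-1/2}\lesssim A_In_I^{-1/2}$. Summing over ancestors gives $|W(I)|/N_I\lesssim A_I^2/\sqrt{n_I}$. Therefore
$$d'_I:=W(I^-)-\tfrac12W(I)-\tfrac12\sqrt{n_I}\,\xi'_I=\frac{Y_I}{N_I}W(I)+\left(\sqrt{\frac{N_I}4-\frac{Y_I^2}{N_I}}-\frac{\sqrt{n_I}}2\right)\xi_I'$$
is $O(A_I^4)$. As before, $W(I)-\sqrt n\,\mathbb B'(I)=O(A_I^4)$. The analogue of (10) holds for $W-\sqrt n\,\mathbb B'$, with coefficients $d_I'$ and remainder $O(A_{I_s}^4)$.

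If $\sqrt{n_I}\ge CA_I^2$, then $Y_I/N_I=\xi_I/(2\sqrt{n_I})+O(A_I^2/n_I)$. Substituting this and (9) gives
$$d'_I=\frac{2\xi_I\mathbb B'(I)+\xi'_I\mathbb B(I)}{4\sqrt{|I|}}+O(A_I^6/\sqrt{n_I}).$$
If $\sqrt{n_I}<CA_I^2$, the same formula follows from $d_I'=O(A_I^4)$.

The remaining differences between $\bar G$ and $G'$ come from $\hat\beta-\beta$, $\hat A-A$ and $\varepsilon\sqrt n-\sqrt{p_c}$, which are $O(\varepsilon L(t))$, and from $\sup|\hat u-u|=O(\varepsilon L(t)^2)$. They contribute $O((L(t)+L'(t))^7)$ to $\mathscr E'$. Summing over levels as above completes the proof. ∎

Call the data *typical* if $|\gamma|\le\log N$ and $|\xi_{c,I}|\le(1\vee(N|I|)^{-1})^\delta\log N$ for all $c,I$. This holds w.h.p., as does the corresponding event for $(\gamma',\xi')$. On these events $L,L'\lesssim\log N$, and $\mathscr E,\mathscr E',Q,Q'$ are bounded by $\ell$.

If in addition the maximum of $|G|$ is isolated, then (4), (7) and the definition of $R$ give
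$$0\le\frac{\|Z\|-\theta Z(t_*)}\varepsilon\le\sup_{y\ge0}\left[CL(t_*)^7(1+y)^{1/20}-y^{1/4}I\{y>R\}\right].$$
Consequently
$$\|Z\|=M+\varepsilon\theta\mathscr E(t_*)+O\left(\varepsilon\{L(t_*)^{14}+R^{1/10}\}\right).\tag{11}$$
The same holds for $\bar G$ and $G'$, with $L+L'$ evaluated at $t_*'$.

### A.4. Expansion of the critical value

Let $\chi$ be a smooth even probability density supported on $[-1,1]$. Put $\chi_\tau=\tau^{-1}\chi(\cdot/\tau)$ and $f_\tau(x)=\int_x^\infty\chi_\tau$. If $|\tilde M-M|\le\eta\le\tau\le x_0/8$ w.h.p., then Taylor's formula and (5) give, up to a negligible term,
$$Ef_\tau(\tilde M-q)=Ef_\tau(M-q)-E[\chi_\tau(M-q)(\tilde M-M)]+O(\eta^2/\tau).\tag{12}$$

**Lemma A.6.** *Suppose $T$ meets $[a/2,1-a/2]$, and put $\tau_1=N^{-9/20}$. There is a number $\psi\asymp1$ with the following property. If $\tilde G$ is a centered Gaussian process with $\|\tilde G-G'\|\le\varepsilon K^2$ w.h.p., then the $(1-\alpha)$-quantile $\tilde q$ of $\|\tilde G\|$ satisfies*
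$$\tilde q=q+\psi^{-1}E\left[\chi_{\tau_1}(M'-q)(\|\tilde G\|-M')\right]+O(\varepsilon).$$

*Proof.* Let $\psi=\dot\Psi_1(q)$ and $h=N^{-1/4}$. By (5), the distribution function $\tilde\Psi$ of $\|\tilde G\|$ is within $O(\varepsilon K^2)$ of $\Psi_1$ near $q$. The difference quotients of $\log\tilde\Psi$ on $[q-2h,q-h]$ and $[q+h,q+2h]$ therefore both equal $\psi/\Psi(q)+O(N^{-1/5})$.

Since $\log\tilde\Psi$ is concave, $\tilde\Psi$ has density $\psi+O(N^{-1/5})$ on $[q-h,q+h]$. The same is true of $\Psi$. By (5), $\psi\lesssim1$. Log-concavity gives $\psi\gtrsim1$, because $\Psi$ reaches $1-a/2$ at a bounded point.

It follows that $|\tilde q-q|\lesssim\varepsilon K^2$ and
$$\psi(\tilde q-q)=\Psi(q)-\tilde\Psi(q)+O(\varepsilon).$$
Smoothing $\Psi$ or $\tilde\Psi$ with $\chi_{\tau_1}$ changes its value at $q$ by $O(\tau_1N^{-1/5})=O(\varepsilon)$. Now apply (12). ∎

Define the nonrandom measure $\mu(dt)=E[\chi_{\tau_1}(M'-q);\ t_*'\in dt]$. It has bounded mass by (5). Apply Lemma A.6 to $\bar G$, given typical data. This first gives $|\bar q-q|\lesssim\varepsilon\ell$. Then (11), Lemma A.5, (5) and (6) give
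$$\bar q=q+\varepsilon\Theta+O\left(\varepsilon+\varepsilon\int L(t)^{14}\mu(dt)\right),\tag{13}$$
where
$$\Theta=\psi^{-1}E'[\chi_{\tau_1}(M'-q)\,\theta'Q'(t_*')].$$
The variable $\Theta$ is linear in $\xi$, and $|\Theta|\lesssim\ell$.

### A.5. Proofs of the theorems

*Proof of Proposition A.2, and hence of Theorems 2.1 and 3.1.* Put $\tau=\varepsilon\ell^2$. We show that $Ef_\tau(D)$ is within $O(\varepsilon)$ of both $\Psi(q)$ and $P(D\le0)$. For a constant critical value, omit all terms arising from $\bar q-q$.

*Step 1: the smoothed coverage.* We have $|D-(M-q)|\lesssim\varepsilon\ell$ w.h.p. Also $Ef_\tau(M-q)=\Psi(q)+O(\varepsilon)$ by Lemma A.4. In view of (12), it suffices to prove
$$E[\chi_\tau(M-q)(D-M+q)]=O(\varepsilon).$$
Insert (8), (11) and (13). The remainders and the term $b\varepsilon(1+|\gamma|)$ contribute $O(\varepsilon)$ by (5). Maxima that are not isolated contribute $O(\varepsilon\ell N^{-1/14})$ by (6).

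The map $(\gamma,\xi)\mapsto(-\gamma,-\xi)$ preserves the law of these variables. It fixes $M$, $t_*$ and $Q$, and changes the signs of $\theta$ and $\Theta$. Hence
$$E[\chi_\tau(M-q)\{\theta Q(t_*)-\Theta\}]=0.$$

It remains to bound the sum, over $c$ with $w_c>0$ and $|I|\ge1/N$, of
$$E[\chi_\tau(M-q)\,\theta\Lambda_I(u_c(t_*))\,\dot r_{c,I}(\xi_{c,I})].\tag{14}$$
Fix all variables except $z=\xi_{c,I}$. Then $r=r_{c,I}$ is fixed, and $M(z)$ is convex. Where $M>0$, its derivative is almost everywhere
$$\dot M=\tfrac12w_c\sqrt{p_c|I|}\;\theta\Lambda_I(u_c(t_*)).$$
Put $g(z)=\chi_\tau(M(z)-q)\varphi(z)\ge0$. The measure $d\dot M$ is nonnegative and $\int g\,d\dot M=-\int\dot M\dot g\,dz$. Integration by parts therefore gives
$$\left|\int\dot r\dot Mg\,dz\right|\le2\sup|r|\int|\dot M\dot g|\,dz.$$
So (14) is bounded by a constant times
$$(N|I|)^{-1/2}E\left[\sqrt{|I|}\,|\dot\chi_\tau(M-q)|+|\xi_{c,I}|\chi_\tau(M-q);\ u_c(t_*)\in\operatorname{int}I\right].$$
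On this event $|\xi_{c,I}|\lesssim L(t_*)(N|I|)^\delta$. By (5), the sum over one level is $O(\varepsilon/\tau+(N|I|)^{\delta-1/2})$. The sum over all $O(\log N)$ levels is $O(1)$. Thus $Ef_\tau(D)=\Psi(q)+O(\varepsilon)$.

*Step 2: setting aside a block.* The rest of the proof concerns only the law of $D$, so we may construct the data afresh. Write
$$\gamma=\sqrt{1-K/N}\,\gamma^\circ+\sqrt{K/N}\,\gamma''$$
with independent standard normal vectors $\gamma^\circ,\gamma''$. The *core* consists of $\gamma^\circ$ and the first
$$N_c^\circ=\lfloor Np_c+\sqrt N\Gamma_c(\gamma^\circ)-K\rfloor$$
uniform variables of each type. The remaining units form the *block*. W.h.p. it contains $K+\sqrt K\Gamma_c(\gamma'')+O(1)$ units of type $c$.

Define $Z^\circ,\bar G^\circ,\bar q^\circ,D^\circ$ from the core, and apply Lemma A.5 to it. The symbols $G,M,t_*,\theta$ now refer to that coupling and are counted as part of the core. W.h.p., $Z=Z^\circ+\varepsilon W+O(\varepsilon)$, where
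$$W(t)=\sum_cw_c\Big\{\sum_{\rm block}\big(I\{U_{ci}\le u_c(t)\}-u_c(t)\big)+\sqrt K\,\Gamma_c(\gamma'')u_c(t)\Big\}=O(K).$$

Let $\mathscr B$ be the set of $t$ for which some block variable $U_{ci}$ lies in $u_c([t-\varepsilon,t+\varepsilon]\cap[0,1])$. For each $t$ we have $P(t\in\mathscr B\mid\text{core})\lesssim K\varepsilon$, given a typical core. If the maximum is isolated and $t_*\notin\mathscr B$, then (4) gives
$$\|Z\|=\|Z^\circ\|+\varepsilon\theta W(t_*)+O(\varepsilon).$$

We next show that the block hardly changes the critical value. With independent standard normal multipliers $\zeta_{ci}$, we can write
$$\tilde{\mathbb B}_c(\hat u_c)=N_c^{-1/2}\sum_{i\le N_c}\zeta_{ci}\big(I\{U_{ci}\le u_c\}-\hat u_c\big).$$
Use the same multipliers for the core in $\bar G$ and $\bar G^\circ$. The block changes $\hat u_c$, $\hat\beta$ and $\hat A$ by $O(K/N)$. So w.h.p. $\bar G=\bar G^\circ+\varepsilon W'+O(N^{-3/4})$, where
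$$W'=\sum_c\beta_cp_c^{-1/2}\sum_{\rm block}\zeta_{ci}\big(I\{U_{ci}\le u_c\}-u_c\big)=O(K\log N).$$
Given the data, $W'$ is centered and independent of $G'$.

If the maximum of $|G'|$ is isolated and $t_*'\notin\mathscr B$, then w.h.p.
$$\|\bar G\|-\|\bar G^\circ\|=\varepsilon\theta'W'(t_*')+O(\varepsilon).$$
Apply Lemma A.6 to both $\bar G$ and $\bar G^\circ$. The term in $W'$ has mean zero, so (6) gives
$$|\bar q-\bar q^\circ|\lesssim\varepsilon+\varepsilon K^2\{N^{-1/14}+\mu(\mathscr B)\}.$$
By Markov's inequality, $\mu(\mathscr B)\le\sqrt\varepsilon$ outside an event of conditional probability $O(K\sqrt\varepsilon)$.

We conclude that, given a typical core with an isolated maximum,
$$D=D^\circ+\varepsilon\theta W(t_*)+O(\varepsilon)\tag{15}$$
outside an event of conditional probability $O(K\sqrt\varepsilon)$. Both $D$ and $D^\circ+\varepsilon\theta W(t_*)$ are w.h.p. within $O(\varepsilon K^2)$ of $M-q$. Failures of (15) therefore affect $P(D\le x)$, for $|x|\le\tau$, only when $|M-q|\lesssim\varepsilon K^2$. By (5) and (6), their effect is $O(\varepsilon K^2N^{-1/14})=O(\varepsilon)$.

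*Step 3: removing the smoothing.* Let $\mathscr G$ be the event that the core is typical and $|M-q|\le x_0/4$. Condition on a core in $\mathscr G$. With $u_c=u_c(t_*)$, put
$$v_1^2=K\sum_cw_c^2u_c(1-u_c),\qquad v_2^2=K\operatorname{Var}\Big(\sum_cw_c\Gamma_c(\gamma'')u_c\Big).$$
Then $v^2:=v_1^2+v_2^2\asymp K\sigma^2(t_*)$. With $\kappa_v(z)=v/(v^2+z^2)$, we claim that, up to a negligible term,
$$|P(\theta W(t_*)\le z\mid\text{core})-\Phi(z/v)|\lesssim\kappa_v(z).\tag{16}$$

If $v_1=0$, the variable is exactly normal. Otherwise condition also on $\gamma''$. Then $\theta W(t_*)$ is a constant $m$ plus a sum of bounded independent centered variables. Their total variance is $\tilde v^2=v_1^2\{1+O((1+|\gamma''|)/\sqrt K)\}$.

The inequality of Bikelis (1966) bounds the error of the normal approximation to such a sum at $z$ by $C(\tilde v+|z|)^{-3}$ times the sum of third absolute moments. Here that is $O(\kappa_{v_1}(z))$. Since $v_1\lesssim\sqrt K$, replacing $\tilde v$ by $v_1$ costs $O((1+|\gamma''|)\kappa_{v_1}(z))$.

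Now average over $\gamma''$. The variable $m$ is $N(0,v_2^2)$. If $v_2>0$, its density weighted by $1+|\gamma''|$ is $O(\kappa_{v_2})$. The identity $\kappa_{v_1}*\kappa_{v_2}=\pi\kappa_{v_1+v_2}$ proves (16). The case $v_2=0$ is immediate.

Put $h=\varepsilon\sqrt K=\varepsilon\ell^4$ and
$$H(x)=E\left[\Phi\left(\frac{x-D^\circ}{\varepsilon v}\right);\mathscr G\right].$$
On $\mathscr G$, for $|x|\le2\tau$, we have $\kappa_{\varepsilon v}(x-D^\circ)\lesssim\sigma(t_*)^{-1}\kappa_h(M-q)$. Summing (5) over dyadic ranges of $|M-q|$ gives
$$E[\sigma(t_*)^{-2}\kappa_h(M-q);\mathscr G]\lesssim1.$$
Therefore $|\dot H|\lesssim1$ and $|\ddot H|\lesssim1/h$ on $[-2\tau,2\tau]$. Since $\kappa_v(z/\varepsilon)=\varepsilon\kappa_{\varepsilon v}(z)$, equations (15) and (16) give
$$P(D\le x)=P(M<q-x_0/4)+H(x)+O(\varepsilon),\qquad|x|\le\tau.$$
Integrate against the even density $\chi_\tau$. We obtain
$$Ef_\tau(D)-P(D\le0)=O(\varepsilon+\tau^2/h)=O(\varepsilon).$$
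With Step 1, this proves the proposition. ∎

*Proof of Theorem 3.2.* Let $X$ be independent of $V$, with masses $\frac12$, $\lambda/N$ and $\frac12-\lambda/N$ at $0$, $1$ and $2$. Take $\lambda\in\{0,1/4\}$. Both laws belong to $\mathscr P_a$. Couple them by moving units from $2$ to $1$.

In this proof $Z=\sqrt N(\mathbb F_N-F)$ is on the original scale. Let $\Pi_\lambda$ be the conditional distribution function of $\|\hat{\mathbb G}_N\|$ evaluated at $\|Z\|$. Up to a negligible term, the coverage at nominal level $\beta$ is $P(\Pi_\lambda\le\beta)$.

Let $\chi_0$ be a smooth probability density supported in $(a,1-a)$, and put $f(y)=\int_y^1\chi_0$. Then $Ef(\Pi_\lambda)$ is the coverage averaged over $\beta$ with density $\chi_0$. It suffices to show that
$$\varepsilon^{-1}\{Ef(\Pi_{1/4})-Ef(\Pi_0)\}\tag{17}$$
has a nonzero limit.

The coupling leaves $Z(0)$, $Z(2)$ and the estimated covariance on $\{0,2\}$ unchanged. For $\lambda=1/4$, we have $Z(1)=Z(0)+\varepsilon Y_N$, where $Y_N+\lambda$ is the total weight of the units at $1$. The increment $\hat{\mathbb G}_N(1)-\hat{\mathbb G}_N(0)$ has variance $\varepsilon^2(v_N+o_P(1))$. Here $v_N$ is the sum, over the units at $1$, of
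$$b_c=w_c+\sum_{j\in S'}(1-p^{(j)})\big(\rho_S^{(j)}/p^{(j)}\big)^2\le w_c+w_c^2.$$
The covariances of this increment with $\hat{\mathbb G}_N(0)$ and $\hat{\mathbb G}_N(2)$ are $O_P(\varepsilon^2)$, so after scaling it is asymptotically independent of them.

The number of units at $1$ is asymptotically Poisson with mean $\lambda$, and their types are asymptotically independent with probabilities $p_c$. Conditioning on these finitely many units does not alter the limit of $(Z(0),Z(2))$. Thus $(Y_N,v_N)$ converges to a pair $(Y,v)$ independent of $(\mathbb G(0),\mathbb G(2))$.

Let $M=\max(|\mathbb G(0)|,|\mathbb G(2)|)$, with distribution function $\Psi$. Let $g$ be the density of $M$ restricted to $\{M=|\mathbb G(0)|\}$; it is positive on $(0,\infty)$. Let $\theta$ be the sign of $\mathbb G(0)$.

The new point raises $\|Z\|$ by $\varepsilon(\theta Y)^+$, to first order, when the maximum is at $0$. It lowers the simulated distribution function at $x$ by $\varepsilon g(x)\sqrt{v/(2\pi)}$, to first order. Hence $\varepsilon^{-1}(\Pi_{1/4}-\Pi_0)$ converges in distribution, jointly with $\Pi_0$, to
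$$\dot\Psi(M)I\{M=|\mathbb G(0)|\}(\theta Y)^+-g(M)\sqrt{v/(2\pi)}.$$
W.h.p. this scaled difference is bounded by a constant times one plus the number of units at $1$. That gives uniform integrability.

Since $\sum_cp_cw_c=1$, we have $EY=0$ and $E(\theta Y)^+=EY^-$. So (17) converges to
$$-\left\{EY^--E\sqrt{v/(2\pi)}\right\}\int\chi_0(\Psi(x))\dot\Psi(x)g(x)\,dx.$$
The integral is positive. The event that there are no units at $1$ gives $EY^-\ge\lambda e^{-\lambda}$. Moreover $\sqrt{b_c}\le w_c+\frac12$, so $E\sqrt v\le3\lambda/2$. As
$$e^{-1/4}>0.77>0.60>\frac3{2\sqrt{2\pi}},$$
the limit is negative. ∎

*Proof of Corollary 3.3.* Generate the $B$ draws by applying the conditional quantile function to independent uniform variables. The critical value is then $\hat q_\beta$, where $\beta$ is a uniform order statistic independent of the data. It has mean $1-\alpha+O(1/B)$ and variance $O(1/B)$. By Chebyshev's inequality, it lies outside $[a/2,1-a/2]$ with probability $O(1/B)$. Apply Theorem 3.1 with $a/2$, conditionally on $\beta$, and average. ∎

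*Proof of Theorem 4.1.* Put $\tilde X=\arctan X$ if $U=u$, and $\tilde X=2$ otherwise. Let $\tilde F$ be its distribution function. The band in question is the band for $\tilde F$ with all suprema restricted to arguments below $2$.

Sections A.1–A.4 and Proposition A.2 apply with $T$ equal to the closure of $\{\tilde F(y):y<2\}$, since they nowhere require $1\in T$. By assumption, this set meets $[a,1-a]$. Proposition A.2 gives the result. ∎
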